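\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Finite Alphabet Phase Retrieval\\ by Translating the Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering a periodic signal from its Fourier magnitudes when each entry is either zero or one of finitely many generic letters. Bendory, Edidin and Gonzalez proved that two such signals have equal Fourier magnitudes exactly when their level sets form homometric partitions. Their proof is an induction over the letters that invokes Patterson's theorem on complements at every step. We give a short, self-contained proof that needs neither the induction nor Patterson's theorem: we subtract one letter from all the letters. The same proof applies to every finite abelian group.
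\end{abstract}

\section{Introduction}

An X-ray diffraction experiment records the Fourier magnitudes of the electron density of a crystal, but not the phases~\cite{millane}. Recovering the density therefore depends on prior knowledge. Two kinds are available: most of the unit cell is empty, and the rest is occupied by a few types of atoms. The consequences of sparsity were studied in~\cite{BE}. To account for both properties, Bendory, Edidin and Gonzalez~\cite{BEG} modeled a crystal as a signal on $\Z_N$ with entries in an alphabet $\{0,\alpha_2,\ldots,\alpha_K\}$. Their main result~\cite[Theorem~4.3]{BEG} is that, for generic $\alpha_2,\ldots,\alpha_K$, the Fourier magnitudes carry the same information as the multi-sets of distances between the level sets of the signal.

The difficulty is the letter zero. The autocorrelation is a quadratic form in the letters whose coefficients count distances, and setting a letter to zero erases every coefficient that involves it. In~\cite{BEG} the erased counts are recovered one at a time from a theorem of Patterson~\cite{patterson44,buerger,iglesias}, which says that homometric sets have homometric complements. A first application of that theorem gives the distances within the zero set. An induction over the letters, with a further application and a cancellation of multi-sets at each step, gives the distances from the zero set to the other level sets. We are not aware of a different proof in the literature.

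In this paper we avoid recovering the erased counts. If two signals have the same sum, then adding a constant to both does not change the difference of their autocorrelations. Any alphabet can be translated so that its first letter is zero, so nothing is lost by setting that letter to zero. Of the argument in~\cite{BEG} we keep only the opening observation that coefficients count distances (Lemma~\ref{lem:forms}). All the later steps are replaced by the expansion of one product, equation~\eqref{eq:shift}.

\begin{remark}
Equation~\eqref{eq:shift} is classical. It expresses the fact that a constant background affects only the zero frequency, which is the basis of Babinet's principle in optics. The same fact underlies known results comparing a set with its complement; see~\cite[Theorem~2]{baake} for lattices and~\cite{MGAAA,AGJ} for the hexachordal theorem and its generalizations. Our contribution is to apply it once to the whole alphabet, with the letters treated as variables.
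\end{remark}

Section~\ref{sec:background} fixes the definitions and restates homometry in terms of quadratic forms. Section~\ref{sec:main} proves the theorem. The remaining sections are not needed for the proof: Section~\ref{sec:examples} gives examples, and Section~\ref{sec:extensions} treats abelian groups, prescribed letters and complex letters.

\section{Background}\label{sec:background}

Signals are vectors in $\R^N$ indexed by $\Z_N=\{0,\ldots,N-1\}$. A \emph{partition} is an ordered partition $A=(A_1,\ldots,A_K)$ of $\Z_N$, with empty parts allowed. For $t\in\R^K$, let $x_A(t)$ be the signal equal to $t_i$ on $A_i$. If $\alpha=(\alpha_1,\ldots,\alpha_K)$ lists the distinct letters of an alphabet, then every signal over that alphabet is $x_A(\alpha)$ for a unique $A$, called the partition of the signal.

\begin{definition}[Homometric partitions]
Let $d(p,q)=\min\{|p-q|,\,N-|p-q|\}$. For $U,V\subset\Z_N$, let $U-V$ be the multi-set of the distances $d(p,q)$ with $(p,q)\in U\times V$. Partitions $A$ and $B$ are \emph{homometric} if $A_i-A_j=B_i-B_j$ for all $i,j$.
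\end{definition}

In~\cite{BEG}, the multi-set $U-U$ counts each unordered pair once. This halves the multiplicity of every non-zero distance and gives the same notion of homometry.

\begin{definition}[Autocorrelation]
The \emph{autocorrelation} of $x\in\R^N$ is
\[
a_x[\ell]=\sum_{p\in\Z_N}x[p]\,x[p+\ell],\qquad \ell\in\Z_N.
\]
\end{definition}

The discrete Fourier transform of $a_x$ is $|\hat x|^2$, so equal autocorrelations and equal Fourier magnitudes are the same condition. Given partitions $A$ and $B$, we set
\[
Q_\ell(t)=a_{x_A(t)}[\ell]-a_{x_B(t)}[\ell].
\]
This is a quadratic form in $t_1,\ldots,t_K$ with integer coefficients. The following restatement of homometry is the observation behind~\cite[Proposition~4.2]{BEG}.

\begin{lemma}\label{lem:forms}
$A$ and $B$ are homometric if and only if every $Q_\ell$ is the zero polynomial.
\end{lemma}

\begin{proof}
Since $a_x[-\ell]=a_x[\ell]$, we may take $0\le\ell\le N/2$. The points at distance $\ell$ from $p$ are $p\pm\ell$; let $v_\ell\in\{1,2\}$ be their number. For $x=x_A(t)$,
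\begin{equation}\label{eq:form}
v_\ell\,a_x[\ell]=\sum_{(p,q):\,d(p,q)=\ell}x[p]\,x[q]=\sum_{i,j}m_{ij}\,t_it_j,
\end{equation}
where $m_{ij}=m_{ji}$ is the multiplicity of $\ell$ in $A_i-A_j$. The same formula holds for $B$, and two symmetric matrices are equal exactly when their quadratic forms are equal.
\end{proof}

\section{Sparse signals over a finite alphabet}\label{sec:main}

We can now prove~\cite[Theorem~4.3]{BEG}. As in~\cite[Remark~3.2]{BEG}, \emph{generic} means outside the zero set of a non-zero polynomial.

\begin{theorem}[Sparse signals]\label{thm:main}
For all $N$ and $K$ there is a non-zero polynomial $P$ with the following property. If $\{0,\alpha_2,\ldots,\alpha_K\}$ is a real alphabet with $P(\alpha_2,\ldots,\alpha_K)\ne0$, then two signals $x,x'\in\R^N$ over this alphabet satisfy $a_x=a_{x'}$ if and only if their partitions are homometric.
\end{theorem}

\begin{proof}
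By Lemma~\ref{lem:forms}, homometric partitions give equal autocorrelations for any alphabet.

For the converse, let $A,B$ be partitions such that $Q_\ell(0,t_2,\ldots,t_K)$ is the zero polynomial for every $\ell$. Since $Q_0(t)=\sum_i(|A_i|-|B_i|)\,t_i^2$, we have $|A_i|=|B_i|$ for $i\ge2$, and hence also for $i=1$. So for every $t$, the entries of $x_A(t)$ and $x_B(t)$ have the same sum. Adding a constant $c$ to each entry of a signal $x$ gives
\begin{equation}\label{eq:shift}
a_{x+c}[\ell]=\sum_p(x[p]+c)(x[p+\ell]+c)=a_x[\ell]+2c\sum_p x[p]+Nc^2.
\end{equation}
Therefore adding $c$ to all the letters leaves $Q_\ell$ unchanged. Taking $c=-t_1$, we get
\[
Q_\ell(t_1,\ldots,t_K)=Q_\ell(0,\,t_2-t_1,\ldots,t_K-t_1)=0,
\]
so $A$ and $B$ are homometric by Lemma~\ref{lem:forms}.

Thus, for each of the finitely many non-homometric pairs $A,B$, we can choose $\ell$ such that the polynomial $Q_\ell(0,t_2,\ldots,t_K)$ is non-zero. Let $P$ be the product of the chosen polynomials. If $P(\alpha_2,\ldots,\alpha_K)\neq0$, then every non-homometric pair gives two different autocorrelations.
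\end{proof}

\begin{remark}
Patterson's theorem is a consequence of this proof. Take $K=2$ and suppose that $A_2-A_2=B_2-B_2$. By~\eqref{eq:form}, every $Q_\ell(0,t_2)$ vanishes, so the second paragraph of the proof gives $A_1-A_1=B_1-B_1$.
\end{remark}

\section{Generic and exceptional alphabets}\label{sec:examples}

The factors of $P$ are explicit, which makes it easy to find alphabets of both kinds.

\begin{example}
Each factor of $P$ is a non-zero quadratic form with integer coefficients. So if the products $\alpha_i\alpha_j$, $2\le i\le j\le K$, are linearly independent over $\mathbb{Q}$, then the conclusion of Theorem~\ref{thm:main} holds for all $N$ at once. One such alphabet is $\{0,1,\sqrt[3]{2}\}$.
\end{example}

\begin{example}\label{ex:bad}
Let $N=5$, and define $A$ and $B$ by
\[
x_A(t)=(t_3,t_3,t_1,t_2,t_1),\qquad x_B(t)=(t_1,t_1,t_3,t_2,t_3).
\]
Then $Q_0=0$ and $Q_1=-Q_2=(t_3-t_1)(t_1-2t_2+t_3)$. These forms depend only on differences of letters, as~\eqref{eq:shift} predicts. The partitions are not homometric, yet all the forms vanish at $(0,1,2)$. Hence $(2,2,0,1,0)$ and $(0,0,2,1,2)$ have the same autocorrelation, namely $(9,4,4,4,4)$. Genericity therefore cannot be dropped, even for non-negative letters.
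\end{example}

\section{Extensions}\label{sec:extensions}

\subsection{Finite abelian groups}

The extension of Theorem~\ref{thm:main} to a finite abelian group $G$ is left for future work in~\cite[Section~6.1]{BEG}, because the proof there depends on Patterson's theorem. Define $d(p,q)$ to be the set $\{p-q,\,q-p\}$, and define homometry and autocorrelation as before. The proofs of Lemma~\ref{lem:forms} and Theorem~\ref{thm:main} then apply with $N=|G|$, with $\ell$ ranging over $G$, and with ``distance $\ell$'' read as $\{\ell,-\ell\}$. So the theorem holds for every $G$, including the groups $\Z_{N_1}\times\Z_{N_2}\times\Z_{N_3}$ that model three-dimensional crystals.

\subsection{Two prescribed letters}

By scaling the alphabet as well as translating it, we can fix two letters in advance.

\begin{proposition}
Fix $\alpha_1,\alpha_2\in\R$ with $\alpha_1\ne\pm\alpha_2$. For generic $\alpha_3,\ldots,\alpha_K$, two signals over $\{\alpha_1,\ldots,\alpha_K\}$ have equal autocorrelations if and only if their partitions are homometric.
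\end{proposition}

\begin{proof}
As in Theorem~\ref{thm:main}, it suffices to show that if all the polynomials $Q_\ell(\alpha_1,\alpha_2,t_3,\ldots,t_K)$ are zero, then so are all the $Q_\ell$. Put $\delta_i=|A_i|-|B_i|$. The case $\ell=0$ gives $\delta_i=0$ for $i\geq3$ and $\delta_1\alpha_1^2+\delta_2\alpha_2^2=0$. Since $\sum_i\delta_i=0$ and $\alpha_1^2\ne\alpha_2^2$, every $\delta_i$ vanishes. By~\eqref{eq:shift} and homogeneity, $Q_\ell(\lambda t+c)=\lambda^2Q_\ell(t)$ for all $\lambda,c\in\R$. Every vector whose first two coordinates differ has the form $\lambda(\alpha_1,\alpha_2,t_3,\ldots,t_K)+c$. So $Q_\ell$ vanishes on a dense set and is zero.
\end{proof}

If $\alpha_1=-\alpha_2$, the constant signals with these two values are a counterexample. Example~\ref{ex:bad} shows that the analogous statement for three prescribed letters is false.

\subsection{Complex letters}

The theorem in~\cite{BEG} concerns real letters, and~\cite[Remark~4.1]{BEG} states that complex letters require no change. With the complex autocorrelation $a_x[\ell]=\sum_p x[p]\overline{x[p+\ell]}$, one change is needed. The signals $(\alpha_2,\alpha_3,0)$ and $(\alpha_3,\alpha_2,0)$ have homometric partitions, but their autocorrelations at $\ell=1$ are $\alpha_2\overline{\alpha_3}$ and $\alpha_3\overline{\alpha_2}$, which generically differ. Distances must be replaced by the directed counts
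\[
n_{ij}(\ell)=|\{p\in A_i : p+\ell\in A_j\}|.
\]
We have $a_{x_A(t)}[\ell]=\sum_{i,j}n_{ij}(\ell)\,t_i\overline{t_j}$, and the functions $t_i\overline{t_j}$ are linearly independent on $\C^K$. This is the analogue of Lemma~\ref{lem:forms}. The proof of Theorem~\ref{thm:main} now applies with
\[
Q_0(t)=\sum_i(|A_i|-|B_i|)\,|t_i|^2,\qquad
a_{x+c}[\ell]=a_x[\ell]+2\operatorname{Re}\Big(\bar c\sum_p x[p]\Big)+N|c|^2,
\]
and with $P$ a polynomial in the real and imaginary parts of the letters. Hence, for generic complex $\alpha_2,\ldots,\alpha_K$, two signals over $\{0,\alpha_2,\ldots,\alpha_K\}$ have equal autocorrelations if and only if all their directed counts agree. In particular, equal autocorrelations still imply that the partitions are homometric.

\end{document}
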